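# Mountain Passes of Sums of Vector-valued Functions and a Continuous Shapley–Folkman Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** By the Shapley–Folkman theorem, a sum of many small nonconvex functions has an almost convex range. We prove the corresponding result for minimax problems. Let $f(x)=f^1(x^1)+\dots+f^N(x^N)$ take values in $\mathbb R^m$, ordered by $\mathbb R^m_+$. Suppose that each $f^j$ is continuous on a convex set and that its range has diameter at most $r_2$ in the Euclidean norm and at most $r_\infty\le r_2$ in the maximum norm. Then every continuous map from a $k$-dimensional compact metric space into the convex hull of the range of $f$ lifts through $f$, with prescribed compatible boundary values, up to an error $10^5r_2+5kr_\infty$ in each component. This error depends neither on $N$ nor on $m$, and for $k\ge1$ its order is optimal. A local version bounds the height of the vector mountain pass. For $C^1$ functions with bounded sublevel sets, a pass of positive height is attained at a critical point lying in a solution of a set-valued minimax problem. The proof extends the Komlós vector balancing theorem to continuous families, by combining the spectral potential of Guo, Fang and Lu with a second order deformation lemma.

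**Keywords** Minimax · Shapley–Folkman theorem · Vector optimization · Set-valued optimization · Vector balancing

**Mathematics Subject Classifications (2020)** 49J35 · 49J53 · 90C29 · 11K38

## 1 Introduction

Nonconvex models with several criteria have been approached in two rather different ways. The first one, proposed by Smale [24], is to develop a critical point theory for vector-valued functions. Minimax theorems in this direction were proved in [8, 20] and by Bednarczuk, Miglierina and Molho [6]. The second one applies to systems made of many small parts, that is, to sums

$$f(x)=f^1(x^1)+\dots+f^N(x^N),\qquad x\in X=X_1\times\dots\times X_N,\qquad f^j:X_j\to\mathbb R^m. \tag{1}$$

By the Shapley–Folkman theorem [26], the distance between $f(X)$ and its convex hull is bounded in terms of $m$ and of the size of a single summand. This fact underlies the estimates of the duality gap in [3, 16].

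The first approach produces critical points but does not estimate their level. The second one treats one value of $f$ at a time, so it applies to minima and not to minimax values, which depend on continuous families of points. The purpose of this paper is to join the two approaches.

Let us recall the problem introduced in [6]. Fix two distinct points $x_-,x_+\in\mathbb R^n$, let $\Gamma$ be the family of the compact connected sets containing both, and let $\Phi(K)=\operatorname{Max}f(K)$ be the set of Pareto maximal values of $f$ on $K$. The problem is

$$\mathcal S\text{-}\min_{K\in\Gamma}\ \mathcal V\text{-}\max_{x\in K}f(x), \tag{MinMax}$$

where the sets $\Phi(K)$ are compared by means of Kuroiwa's relation [17]. If the components of $f$ are convex, one can choose $K$ so that $\Phi(K)$ lies below the segment $[f(x_-),f(x_+)]$. We ask how far above this segment one has to climb when $f$ has the form (1). Weighted sums of the criteria do not answer this question: each of them may have a pass of height at most $1$ while the vector pass has height of order $\sqrt m$ (Example 6.4).

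We solve the problem, up to an absolute factor, for minimax families of every dimension $k$. Let the sets $X_j$ be convex and the functions $f^j$ continuous. Suppose that each $f^j(X_j)$ has diameter at most $r_2$ in the Euclidean norm and at most $r_\infty\le r_2$ in the maximum norm. Theorem 6.1 shows that the set-valued minimax problem for $f$ and its convex relaxation differ by at most

$$\beta=10^5\,r_2+5k\,r_\infty \tag{2}$$

in each criterion, whatever the number of summands and the number of criteria. For $k\ge1$, no bound independent of $N$ and $m$ can be smaller than $(r_2+kr_\infty)/15$ (Proposition 6.5). For the mountain pass we only need the nonconvex parts of the individual paths to be small (Theorem 6.3). We have not tried to improve the numerical constants.

The case $k=0$ is essentially the Komlós conjecture, recently proved by Guo, Fang and Lu [13]; see also [15], and [1] for the link between vector balancing and the Shapley–Folkman theorem. Our contribution concerns $k\ge1$. For $k=1$ one may move the summands one at a time, which leads to the Steinitz rearrangement problem. The bounds known to us for that problem grow with $N$ or with $m$: Banaszczyk's method [4] gives the order $r_2\sqrt{\log N}$, and the Euclidean theorem of [22] gives the order $r_2\sqrt m$. Our paths may move a summand back and forth, so we do not obtain a new rearrangement theorem. For general families, the closest result we know is Fryszkowski's continuous version of Lyapunov's convexity theorem [11], which requires an atomless space of summands.

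The main tool is a rounding theorem for continuous families of points of a cube (Theorem 4.4). Its proof uses a variant of the spectral potential that Guo, Fang and Lu [14] devised, following [5, 12], to compute a single signing. We regard this potential as a nonlinear scalarization whose Hessian is nonpositive in more than half of the directions of each face. A $k$-dimensional family can then be pushed off all faces of dimension greater than $2k+1$. This way of using the Hessian is familiar from the proof of the Lefschetz theorem in [2] and from the index estimates in [18].

The result has a simple economic reading. If a state $x_+$ is a Pareto improvement on $x_-$, it can be reached gradually, and along the way no criterion exceeds its initial value by more than a fixed multiple of $r_2$, the influence of a single agent.

## 2 Notations and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, $\|\cdot\|_\infty$ for the maximum norm, and $e=(1,\dots,1)$ in any dimension. We put $t_+=\max\{t,0\}$. Inequalities between vectors are componentwise. In (1), each $X_j$ is a nonempty convex subset of a Euclidean space and each $f^j$ is continuous.

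For $Y,Y'\subset\mathbb R^m$ we use the relation of [17],

$$Y\preccurlyeq Y'\iff Y\subset Y'-\mathbb R^m_+ .$$

The set of maximal elements of $Y$ is denoted by $\operatorname{Max}Y$. If $Y$ is compact, then $Y\preccurlyeq\operatorname{Max}Y\preccurlyeq Y$. A set $\hat K\in\Gamma$ is a *solution* of (MinMax) if, for every $K\in\Gamma$, the relation $\Phi(K)\preccurlyeq\Phi(\hat K)$ implies $\Phi(\hat K)\preccurlyeq\Phi(K)$.

**Definition 2.1** Let $f=(f_1,\dots,f_m)\in C^1(\mathbb R^n,\mathbb R^m)$. A point $x$ is *critical* for $f$ if $0\in\operatorname{conv}\{\nabla f_1(x),\dots,\nabla f_m(x)\}$.

Let $-v(x)$ be the element of least norm of this convex hull. The vector pseudogradient $v$ is continuous, vanishes exactly at the critical points, and satisfies $\langle\nabla f_i(x),v(x)\rangle\le-\|v(x)\|^2$ for every $i$ (see [21] and [6, Section 2.1]).

### 2.1 Covering Dimension

From now on, $k\ge0$ is an integer and $Q$ is a compact metric space of covering dimension at most $k$. Closed subsets of $Q$ have the same property. Moreover, $Q$ has finite continuous partitions of unity $(\varphi_\alpha)$ with arbitrarily small supports such that at most $k+1$ of the functions are nonzero at any point (see [10]). Given such a partition, we choose a point $s_\alpha$ in the support of each $\varphi_\alpha$.

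The first lemma provides continuous fields of directions of negative curvature.

**Lemma 2.2** *Let $B(s)$, $s\in Q$, be a continuous family of symmetric operators on a Euclidean space $W$, each of them negative definite on some subspace of dimension $k+1$. Then there is a continuous map $h:Q\to W$ such that $\|h(s)\|=1$ and $\langle B(s)h(s),h(s)\rangle<0$ for every $s$.*

*Proof* By compactness, there is $\delta>0$ such that every $B(s)$ has at least $k+1$ eigenvalues not exceeding $-3\delta$. For a sufficiently fine partition of unity as above, the operators

$$\tilde B(s)=\delta\,\mathrm{Id}+\sum_\alpha\varphi_\alpha(s)B(s_\alpha)$$

lie between $B(s)$ and $B(s)+2\delta\,\mathrm{Id}$ as quadratic forms. Thus they have at least $k+1$ negative eigenvalues. They also belong to a finite union $\Pi$ of polytopes of dimension at most $k$.

The negative part $S_-=(|S|-S)/2$ of a symmetric operator is a continuous semialgebraic function of $S$. Hence the set

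$$\{(S,w)\in\Pi\times W:\ \operatorname{rank}S_-\ge k+1,\ S_-w=0\}$$

is semialgebraic, of dimension at most $k+(\dim W-k-1)<\dim W$. Its projection to $W$ therefore misses some vector $w$ (see [7]). The vector $\tilde B(s)_-w$ is nonzero, depends continuously on $s$, and lies in the negative spectral subspace of $\tilde B(s)$. Normalizing it gives $h(s)$. □

The second lemma is a form of a theorem of Ostrand [23]. We include a short proof.

**Lemma 2.3** *Let $N\ge1$ and $\delta>0$. There are finitely many points $s_\alpha\in Q$ and continuous functions $\theta_{j\alpha}:Q\to[0,1]$, $1\le j\le N$, such that for every $s\in Q$:*

1. *$\theta_{j\alpha}(s)>0$ implies $d(s,s_\alpha)<\delta$;*
2. *for each $j$, at most one of the numbers $\theta_{j\alpha}(s)$ is nonzero;*
3. *$\sum_\alpha\theta_{j\alpha}(s)=1$ for all but at most $k$ indices $j$.*

*Proof* Take a partition of unity as above, with supports of diameter less than $\delta$, and pairwise distinct prime numbers $c_{j\alpha}$. The functions

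$$\omega_{j\alpha}=\Big(c_{j\alpha}\varphi_\alpha-\max_{\alpha'\ne\alpha}c_{j\alpha'}\varphi_{\alpha'}\Big)_+,$$

where an empty maximum is zero, have the first two properties. Put $\omega_j=\sum_\alpha\omega_{j\alpha}$. If $\omega_j(s)=0$, then $c_{j\alpha}\varphi_\alpha(s)=c_{j\alpha'}\varphi_{\alpha'}(s)>0$ for some pair $\alpha\ne\alpha'$.

Suppose that this happens for $k+1$ indices $j$. The corresponding pairs are $k+1$ edges of a multigraph with at most $k+1$ vertices, so they contain a cycle. Multiplying the equalities along this cycle, we find that two disjoint nonempty sets of primes have the same product, which is impossible.

Hence, if $N>k$, the $(k+1)$-th smallest of the numbers $\omega_j(s)$ has a positive minimum $\omega$ on $Q$. If $N\le k$, put $\omega=1$. The functions $\theta_{j\alpha}=\min\{1,\omega_{j\alpha}/\omega\}$ have all three properties. □

## 3 A Second Order Deformation Lemma

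In this section we push a $k$-dimensional family of points to the boundary of a cube, with an arbitrarily small increase of a given function. The motion is almost tangent to the level sets of the function, so its effect is governed by the second derivative.

Let $P=[-1,1]^d$, let $W$ be a linear subspace of $\mathbb R^d$, and let $\Omega$ be open in $Q\times\mathbb R^d$. Let $F:\Omega\to\mathbb R$ be continuous together with its derivatives $F'$ and $F''$ with respect to $x\in\mathbb R^d$. We put

$$Z=\{(s,x)\in\Omega:\ x\in P,\ F(s,x)\le1\}.$$

**Theorem 3.1** (Deformation Lemma) *Suppose that $Z$ is compact and that, for each $(s,x)\in Z$, there is a subspace of $W$ of dimension $k+2$ on which $F'(s,x)$ vanishes and $F''(s,x)$ is negative semidefinite. Let $\varepsilon>0$ and $c+\varepsilon<1$. Let $\xi:Q\to P$ be continuous, with $(s,\xi(s))\in Z$ and $F(s,\xi(s))\le c$ for all $s$. Then there is a continuous map $\tilde\xi:Q\to\partial P$, equal to $\xi$ on $\xi^{-1}(\partial P)$, such that for all $s$*

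$$(s,\tilde\xi(s))\in Z,\qquad F(s,\tilde\xi(s))\le c+\varepsilon,\qquad \operatorname{dist}\big(\tilde\xi(s)-\xi(s),W\big)\le\varepsilon .$$

*Proof* Choose $0<\delta<\min\{1,\varepsilon\}$ such that $(s,x+w)\in\Omega$ and $|F(s,x+w)-F(s,x)|\le\varepsilon/2$ whenever $(s,x)\in Z$ and $\|w\|\le\delta$. On $\operatorname{int}P$ let

$$\rho(x)=\sum_{j=1}^d\frac1{1-x_j^2},$$

so that $\rho''[h,h]\ge2\|h\|^2$. Choose $R>1$ such that $\rho(x)\ge R-1$ implies $x\neq0$ and $\big\|x-x/\|x\|_\infty\big\|\le\delta$. Let $\chi:P\to[0,1]$ be continuous, equal to $1$ on $\{\rho\le R\}$ and to $0$ outside the compact set $P'=\{\rho\le R+1\}$.

Next choose $0<\tau\le\delta$, smaller than $\operatorname{dist}(P',\partial P)$, such that

$$\|F''(s,x+w)-F''(s,x)\|\le\frac{\varepsilon}{4(R+1)}\qquad\text{for }(s,x)\in Z,\ \|w\|\le\tau .$$

Let $T=\lceil R/\tau^2\rceil$, so that $R\le T\tau^2\le R+1$. Finally, choose $\eta>0$ with $2T\eta\le\min\{1,\varepsilon/4\}$, and put $\Lambda=(\eta+\max_Z\|F''\|)/\eta^2$.

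We construct continuous maps $\xi_0=\xi,\xi_1,\dots,\xi_T$ whose graphs lie in $Z$. Given $\xi_\nu$, consider for $s\in Q_\nu=\xi_\nu^{-1}(P')$ the quadratic form on $W$

$$h\mapsto F''[h,h]-\eta\|h\|^2+\Lambda\big(F'[h]^2+\rho'[h]^2\big),$$

where the derivatives are taken at $(s,\xi_\nu(s))$. It is negative definite on the intersection of the given subspace with $\ker\rho'$, which has dimension at least $k+1$. By Lemma 2.2 and the choice of $\Lambda$, there is a continuous unit field $h:Q_\nu\to W$ with

$$F''[h,h]\le\eta,\qquad |F'[h]|\le\eta,\qquad|\rho'[h]|\le\eta .$$

Put $\xi_{\nu+1}=\xi_\nu+\tau\chi(\xi_\nu)h$ on $Q_\nu$ and $\xi_{\nu+1}=\xi_\nu$ elsewhere. This map is continuous. Boundary points do not move and interior points remain interior.

By Taylor's formula, one step increases $F$ by at most $2\eta+\tau^2\varepsilon/(4(R+1))$. Hence $F\le c+\varepsilon/2$ during all $T$ steps, and the construction can be completed. At interior points we also have

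$$\rho(\xi_{\nu+1})\ge\rho(\xi_\nu)-\eta+\tau^2\chi(\xi_\nu)^2 .$$

Let $\xi(s)\in\operatorname{int}P$. If $\rho(\xi_\nu(s))>R$ for some $\nu$, then $\rho(\xi_T(s))\ge R-T\eta$. Otherwise $\chi(\xi_\nu(s))=1$ at every step, and $\rho(\xi_T(s))\ge T\tau^2-T\eta$. In both cases $\rho(\xi_T(s))\ge R-1$.

Since $\xi_T-\xi$ takes values in $W$, the choices of $R$ and $\delta$ show that $\tilde\xi=\xi_T/\|\xi_T\|_\infty$ has the required properties. □

## 4 Vector Balancing for Continuous Families

Let $A=(a_{ij})$ be an $m\times N$ matrix, with rows $a_i$, whose columns have Euclidean norm at most $1$. We want to round a continuous family of points of $[-1,1]^N$ while changing its image under $A$ by a bounded amount.

The function to which we apply Theorem 3.1 is modelled on [14]. The classification of the rows, the removal of dominant entries, the three terms of the matrix (4), the cubic cut-off and the curvature computation all come from that paper. However, the potential in [14] depends on offsets and scales recorded during the run of an algorithm, and these need not vary continuously with a parameter. We use a version that depends only on the face, the point and the target vector. For this reason we give complete proofs.

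Put $\kappa=1800$ and $L=36\kappa+5$. For $J\subset\{1,\dots,N\}$ let $\|a_i\|_J=(\sum_{j\in J}a_{ij}^2)^{1/2}$. The row $i$ is *heavy* for $J$ if $\|a_i\|_J>4$, and *light* otherwise. A set $I$ is *flat* for the row $i$ if

$$0<|a_{ij}|\le\|a_i\|_I/\kappa\qquad\text{for every }j\in I .$$

A union of flat sets is flat, so $J$ has a largest flat subset $I_i(J)$, possibly empty. A light row is *active* if $I_i(J)\ne\emptyset$. For $I\subset J$ we define

$$R_i(J,I,x)=\sum_{j\in J\setminus I}\big(|a_{ij}|-a_{ij}x_j\big)+6\kappa\Big(\sum_{j\in I}a_{ij}^2(2-x_j^2)\Big)^{1/2},$$

which is nonnegative on the cube. Given $b\in\mathbb R^m$, the *slack* of the row $i$ is

$$u_i^J(b,x)=L+b_i-\langle a_i,x\rangle-R_i(J,I_i(J),x). \tag{3}$$

Let $q_i^J\in\mathbb R^J$ have entries $a_{ij}^2$ for $j\in I_i(J)$ and $0$ otherwise. When the slacks of the active rows are positive, we consider the following matrices on $\mathbb R^J$:

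$$M_J=D_J+\sum_{i\text{ active}}(u_i^J)^{-4}\,q_i^J(q_i^J)^{\top},\qquad D_J=\frac1{16}\Big(\frac{ee^\top}{N}+\sum_{i\text{ heavy}}\operatorname{diag}(a_{ij}^2)_{j\in J}\Big). \tag{4}$$

Note that $\|D_J\|\le1/8$. Let $\lambda_J(b,x)$ be the largest eigenvalue of $M_J$, with $\lambda_\emptyset=0$, and put

$$F_J=(\lambda_J-1)_+^3 .$$

For $J\ne\emptyset$ the entries of $M_J$ are positive. By Perron's theorem, $\lambda_J$ is simple and has a positive eigenvector. Hence $F_J$ is of class $C^2$ on the open set where $\|x\|_\infty<\sqrt2$ and the active slacks are positive.

A *face* of the cube with *free set* $J$ is the closed set obtained by fixing each coordinate outside $J$ at $1$ or $-1$.

**Definition 4.1** Let $\sigma$ be a face with free set $J$ and let $0\le c\le1$. A pair $(b,x)\in\mathbb R^m\times\sigma$ is *$c$-admissible for $\sigma$* if $\langle a_i,x\rangle-b_i\le c$ for every heavy row, $u_i^J(b,x)>0$ for every light row, and $F_J(b,x)\le c$.

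The next lemma shows that admissibility is inherited by smaller faces.

**Lemma 4.2** *Let $\sigma$ be a face and let $x\in\sigma$.*

1. *The pair $(Ax,x)$ is $0$-admissible for $\sigma$.*
2. *If $(b,x)$ is $c$-admissible for $\sigma$, then it is $c$-admissible for every face $\sigma'\subset\sigma$ containing $x$, and $Ax-b\le Le$.*

*Proof* We first show that, for every $J$,

$$R_i(J,I_i(J),x)\le R_i(J,I,x)\qquad\text{whenever }I_i(J)\subset I\subset J. \tag{5}$$

Indices with $a_{ij}=0$ can be deleted from $I$ without effect. If then $I\ne I_i(J)$, the set $I$ is not flat. So it contains an index $j$ with $|a_{ij}|>\|a_i\|_I/\kappa$, and this index does not belong to $I_i(J)$. Deleting it increases the first sum in $R_i$ by at most $2|a_{ij}|$, and decreases the square root by at least

$$\frac{a_{ij}^2}{2\sqrt2\,\|a_i\|_I}\ge\frac{|a_{ij}|}{3\kappa}.$$

Thus $R_i$ does not increase, and (5) follows by iteration.

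Taking $I=J$ in (5), we obtain $R_i(J,I_i(J),x)\le36\kappa$ for a row that is light for $J$. If such a row satisfies $\langle a_i,x\rangle-b_i\le1$, then (3) and the Cauchy–Schwarz inequality give

$$u_i^J\ge4,\qquad (u_i^J)^{-4}\langle q_i^J,w\rangle^2\le\frac1{16}\sum_{j\in J}a_{ij}^2w_j^2\quad\text{for all }w. \tag{6}$$

In particular $\lambda_J(Ax,x)\le1/8$, which proves the first assertion.

Now let $J'\subset J$ be the free sets of $\sigma'$ and $\sigma$. Since $I_i(J')\subset I_i(J)\cap J'$, we have

$$R_i(J',I_i(J'),x)\le R_i(J',I_i(J)\cap J',x)\le R_i(J,I_i(J),x).$$

Hence a row that is light for $J$ remains light, its slack does not decrease, and the entries of $q_i$ do not increase. A row that is heavy for $J$ either remains heavy or satisfies (6) with $J'$ in place of $J$.

It remains to compare the eigenvalues, and we may assume $J'\ne\emptyset$. Let $w$ be the positive unit eigenvector of $M_{J'}$, extended by zero to $J$. The preceding observations, applied row by row, give

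$$\lambda_{J'}=\langle M_{J'}w,w\rangle\le\langle M_Jw,w\rangle\le\lambda_J .$$

So $(b,x)$ is $c$-admissible for $\sigma'$. The inequality $Ax-b\le Le$ follows from Definition 4.1 and $R_i\ge0$. □

We now count the directions of nonpositive curvature. Derivatives are taken with respect to the free coordinates, and we put

$$W_J=\{h\in\mathbb R^J:\ \langle a_i,h\rangle=0\text{ for every heavy row }i\}.$$

**Lemma 4.3** *Let $x$ belong to a face with free set $J$, where $|J|=d\ge1$. Suppose that the active slacks are positive at $(b,x)$ and that $F_J(b,x)\le1$. Then there is a subspace of $W_J$ of dimension greater than $d/2$ on which $F_J'$ vanishes and $F_J''$ is negative semidefinite.*

*Proof* We omit the index $J$. Since $\sum_i\|a_i\|_J^2\le d$, there are at most $d/16$ heavy rows. If $\lambda\le1$, both derivatives of $F$ vanish and we can take $W$ itself. So let $1<\lambda\le2$. All sums over $i$ below run over active rows.

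Put $n_i=\|a_i\|_{I_i}$ and $G=M-D$. We have $\langle q_i,e\rangle=n_i^2$ and, by flatness, $\|q_i\|^2\le n_i^4/\kappa^2$. Therefore

$$\sum_i(n_i/u_i)^4=\langle Ge,e\rangle\le\lambda d,\qquad\operatorname{tr}G\le\lambda d/\kappa^2. \tag{7}$$

Call a row *tight* if $u_i<n_i/2$. By (7), at most $d/8$ rows are tight. Let $V$ be spanned by the eigenvectors of $M$ with eigenvalue greater than $\lambda/2$. Since $\|D\|\le\lambda/4$, the quadratic form of $G$ is at least $\lambda/4$ on the unit vectors of $V$. By (7), $\dim V\le4d/\kappa^2$.

Let $\tau_i$ be the square root in $R_i(J,I_i,x)$, so that $n_i\le\tau_i\le\sqrt2\,n_i$. On the face, $u_i$ equals a constant minus $\sum_{j\in I_i}a_{ij}x_j+6\kappa\tau_i$. Its gradient $g_i$ has entries $-a_{ij}+6\kappa a_{ij}^2x_j/\tau_i$ for $j\in I_i$, and $0$ otherwise. Using flatness, and differentiating once more, we get

$$g_{ij}^2\le49\,q_{ij},\qquad u_i''[h,h]\ge\frac{6\kappa}{\tau_i}\sum_jq_{ij}h_j^2\ge\frac{4\kappa}{n_i}\sum_jq_{ij}h_j^2. \tag{8}$$

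Let $w=w_1,w_2,\dots,w_d$ be an orthonormal eigenbasis of $M$, with eigenvalues $\lambda>\lambda_2\ge\dots\ge\lambda_d$. Consider the subspace

$$E=\{h\in W:\ \langle g_i,h\rangle=0\text{ for every tight row},\ \ M'[h]w\perp V\}.$$

Let $h\in E$. Since $w\in V$, we have $\lambda'[h]=\langle M'[h]w,w\rangle=0$. The second derivative of a simple eigenvalue is

$$\lambda''[h,h]=\langle M''[h,h]w,w\rangle+2\sum_{l\ge2}\frac{\langle M'[h]w,w_l\rangle^2}{\lambda-\lambda_l}\le\langle M''[h,h]w,w\rangle+\frac4\lambda\|M'[h]w\|^2 .$$

Put $p_i=u_i^{-6}\langle q_i,w\rangle^2$. Differentiating (4) gives

$$\langle M''[h,h]w,w\rangle=\sum_ip_i\big(20\langle g_i,h\rangle^2-4u_iu_i''[h,h]\big).$$

Moreover, $M'[h]w=\sum_i\zeta_iu_i^{-2}q_i$ with $\zeta_i^2=16p_i\langle g_i,h\rangle^2$. The matrix with columns $u_i^{-2}q_i$ has squared norm $\|G\|\le\lambda$, so $\|M'[h]w\|^2\le\lambda\sum_i\zeta_i^2$. Altogether,

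$$\lambda''[h,h]\le\sum_ip_i\big(84\langle g_i,h\rangle^2-4u_iu_i''[h,h]\big).$$

The tight rows contribute nonpositive terms. For the other rows we use (8) and $u_i\ge n_i/2$. This gives $\lambda''[h,h]\le\langle(S-\Delta)h,h\rangle$, where

$$S=84\sum_{i\text{ not tight}}p_i\,g_ig_i^\top,\qquad\Delta=8\kappa\sum_{i\text{ not tight}}p_i\operatorname{diag}(q_i).$$

By (8), $S_{jj}\le\frac{84\cdot49}{8\kappa}\Delta_{jj}\le\frac3{10}\Delta_{jj}$. The coordinates with $\Delta_{jj}=0$ occur in neither form. On the other coordinates, $\Delta^{-1/2}S\Delta^{-1/2}$ is positive semidefinite with trace at most $3d/10$, so at most $3d/10$ of its eigenvalues exceed $1$. Hence $S-\Delta$ is negative semidefinite on a subspace of codimension at most $3d/10$.

The intersection of this subspace with $E$ has codimension at most

$$\Big(\frac1{16}+\frac18+\frac4{\kappa^2}+\frac3{10}\Big)d<\frac d2 .$$

On it $\lambda'=0$ and $\lambda''\le0$, and the same is then true of $F=(\lambda-1)^3$. □

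We can now prove the rounding theorem. A coordinate of a point of the cube is called *fractional* if it lies in $(-1,1)$.

**Theorem 4.4** (Continuous Rounding) *Let the columns of $A$ have Euclidean norm at most $1$, and let $x^0:Q\to[-1,1]^N$ be continuous. There is a continuous map $x:Q\to[-1,1]^N$ such that, for every $s\in Q$:*

1. *$x_j(s)=x_j^0(s)$ whenever $|x_j^0(s)|=1$;*
2. *$x(s)$ has at most $2k+1$ fractional coordinates;*
3. *$\|A(x(s)-x^0(s))\|_\infty\le92000$.*

*Proof* It suffices to obtain $A(x-x^0)\le Le$ in place of the third property. Indeed, we can then use the matrix with rows $\pm a_i/\sqrt2$, and $\sqrt2L<92000$.

Put $b=Ax^0$ and $\varepsilon=1/(N+1)$. By downward induction on $d$, from $N$ to $\min\{N,2k+1\}$, we construct a continuous map $x$ with the first property such that, for every $s$:

- $x(s)$ has at most $d$ fractional coordinates;
- $(b(s),x(s))$ is $c$-admissible for the smallest face containing $x(s)$, where $c=(N-d)\varepsilon$.

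For $d=N$ we take $x=x^0$, by Lemma 4.2.

Suppose that $x$ has been constructed for some $d\ge2k+2$. Let $\sigma$ be a face of dimension $d$ with free set $J$, and identify it with $[-1,1]^J$. The relative interior of $\sigma$ is open in the union of the $d$-dimensional faces, so its preimage $O$ under $x$ is open in $Q$. Assume that $O\ne\emptyset$ and let $Q'$ be its closure.

Let $\Omega$ be the set of pairs $(s,y)\in Q'\times(-\sqrt2,\sqrt2)^J$ for which the active slacks at $(b(s),y)$ are positive, and let $F(s,y)=F_J(b(s),y)$. For an active row we have $\lambda_J\ge u_i^{-4}\|q_i\|^2$ and $q_i\ne0$. Hence the active slacks are bounded away from zero where $F\le1$, and the set $Z$ of Section 3 is compact. In particular, the relations $(s,x(s))\in Z$ and $F(s,x(s))\le c$ extend from $O$ to $Q'$.

Since $d/2\ge k+1$, Lemma 4.3 allows us to apply Theorem 3.1 on $Q'$, with $W=W_J$ and with $\varepsilon/\sqrt N$ in place of $\varepsilon$. We obtain a map $\tilde x:Q'\to\partial\sigma$. For a heavy row, $\langle a_i,\tilde x-x\rangle\le\varepsilon$, because $a_i\perp W_J$ and $\|a_i\|\le\sqrt N$. The slack of a light row that is not active is constant on $\sigma$ for fixed $b$. Thus, for $s\in O$, the pair $(b(s),\tilde x(s))$ is $(c+\varepsilon)$-admissible for $\sigma$. By Lemma 4.2, it is also $(c+\varepsilon)$-admissible for the smallest face containing $\tilde x(s)$.

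Since $\tilde x=x$ on $Q'\setminus O$, replacing $x$ by $\tilde x$ on $O$ preserves continuity. It also preserves every coordinate equal to $\pm1$. The sets $O$ of distinct $d$-dimensional faces are disjoint, and making all these replacements completes the inductive step. The bound $Ax-b\le Le$ follows from Lemma 4.2. □

*Remark 4.5* When $Q$ is a point and $x^0=0$, rounding the last fractional coordinate gives the Komlós bound of [13], with a worse constant. When $Q=[0,1]$, the theorem implies that any two vertices $y,y'$ of the cube are joined by an edge path whose image under $A$ stays within $10^5$ of the segment $[Ay,Ay']$ in the maximum norm. Indeed, round the segment $[y,y']$ and take the union of the smallest faces containing the points $x(s)$. This is a connected complex of dimension at most $3$, so its graph is connected.

In the next section the vectors to be balanced will themselves depend on the parameter.

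**Corollary 4.6** *Let $v_1,\dots,v_N:Q\to\mathbb R^m$ be continuous, with $\|v_j(s)\|\le r_2$ and $\|v_j(s)\|_\infty\le r_\infty$, where $r_2>0$. There is a continuous map $t:Q\to[-1,1]^N$ such that each $t(s)$ has at most $2k+1$ fractional coordinates and*

$$\Big\|\sum_jt_j(s)v_j(s)\Big\|_\infty\le93000\,r_2+k\,r_\infty .$$

*Proof* Choose $\delta>0$ such that $d(s,s')<\delta$ implies $\|v_j(s)-v_j(s')\|_\infty\le r_2/N$ for all $j$. Take $s_\alpha$ and $\theta_{j\alpha}$ from Lemma 2.3, and put $\theta_j=\sum_\alpha\theta_{j\alpha}$. Apply Theorem 4.4 to the columns $v_j(s_\alpha)/r_2$, indexed by the pairs $(j,\alpha)$, and to $x^0_{j\alpha}=\theta_{j\alpha}-1$. Define

$$t_j=-1+\sum_\alpha(1+x_{j\alpha}).$$

If $\theta_{j\alpha}(s)=0$, then $x_{j\alpha}(s)=-1$. Hence $t_j(s)$ is either $-1$ or equal to $x_{j\alpha}(s)$ for the only $\alpha$ with $\theta_{j\alpha}(s)>0$. This proves that $t(s)$ lies in the cube and has at most $2k+1$ fractional coordinates.

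Moreover, $\sum_\alpha(x_{j\alpha}-x^0_{j\alpha})=t_j+1-\theta_j$. Only the index $\alpha$ just mentioned can contribute to this sum, with a term of modulus at most $2$. Therefore

$$\Big\|\sum_j(t_j+1-\theta_j)v_j\Big\|_\infty\le92000\,r_2+2r_2 .$$

Finally, $\|\sum_j(1-\theta_j)v_j\|_\infty\le kr_\infty$ by Lemma 2.3. □

## 5 A Continuous Shapley–Folkman Theorem

We return to functions of the form (1). A point of $\operatorname{conv}f(X)$ is the mean value of $f$ when each summand chooses its argument at random. Here the random choices depend continuously on a parameter, and we replace them by deterministic ones without losing continuity.

**Definition 5.1** A *mixed family* on $Q$ consists, for each $j$, of finitely many continuous maps $z_{j\alpha}:Q\to X_j$ and $\varphi_{j\alpha}:Q\to[0,1]$ with $\sum_\alpha\varphi_{j\alpha}=1$. Its *carriers* and its *mean value* are

$$C_j(s)=\operatorname{conv}\{z_{j\alpha}(s):\varphi_{j\alpha}(s)>0\},\qquad\bar f(s)=\sum_{j,\alpha}\varphi_{j\alpha}(s)f^j(z_{j\alpha}(s)).$$

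The proof of the following theorem uses the halving procedure of [19], with Corollary 4.6 at each step.

**Theorem 5.2** *Let $0<r_\infty\le r_2$, and consider a mixed family on $Q$. Suppose that every set $f^j(C_j(s))$ has diameter at most $r_2$ in the Euclidean norm and at most $r_\infty$ in the maximum norm. Then there is a continuous map $\gamma=(\gamma^1,\dots,\gamma^N):Q\to X$ such that, for all $s$ and $j$,*

$$\gamma^j(s)\in C_j(s),\qquad\|f(\gamma(s))-\bar f(s)\|_\infty\le94000\,r_2+5k\,r_\infty .$$

*Proof* We first pass to equal weights. For each $j$ and $s$, cut $[0,1]$ into consecutive intervals $U_{j\alpha}(s)$ of lengths $\varphi_{j\alpha}(s)$. Let $n$ be a power of $2$, and for $l=1,\dots,n$ put

$$\mu_{jl\alpha}(s)=n\,\Big|U_{j\alpha}(s)\cap\Big[\frac{l-1}n,\frac ln\Big]\Big|,\qquad y_{jl}(s)=\sum_\alpha\mu_{jl\alpha}(s)z_{j\alpha}(s).$$

The maps $y_{jl}$ are continuous selections of $C_j$. Let $S_n=\frac1n\sum_{j,l}f^j(y_{jl})$. Then

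$$S_n-\bar f=\frac1n\sum_{j,l}\Big(f^j(y_{jl})-\sum_\alpha\mu_{jl\alpha}f^j(z_{j\alpha})\Big).$$

Each term in parentheses has maximum norm at most $r_\infty$, and it vanishes unless the $l$-th interval contains a cut point in its interior. The number of cut points does not depend on $n$. Hence $\|S_n-\bar f\|_\infty\le r_\infty$ on $Q$ if $n$ is large.

We now show how to replace any $n\ge2$ continuous selections $y_{jl}$ of each $C_j$ by $n/2$ selections. Apply Corollary 4.6, with $r_2/2$ and $r_\infty/2$, to the $Nn/2$ maps

$$v_{jl}=\tfrac12\big(f^j(y_{j,2l})-f^j(y_{j,2l-1})\big).$$

With the resulting functions $t_{jl}$ we define

$$y'_{jl}=\frac{1-t_{jl}}2\,y_{j,2l-1}+\frac{1+t_{jl}}2\,y_{j,2l},\qquad S_{n/2}=\frac2n\sum_{j,l}f^j(y'_{jl}).$$

The maps $y'_{jl}$ are again continuous selections of $C_j$. The vector

$$f^j(y'_{jl})-\tfrac12\big(f^j(y_{j,2l-1})+f^j(y_{j,2l})\big)-t_{jl}v_{jl}$$

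vanishes when $t_{jl}=\pm1$. In all cases it is a difference of two points of $\operatorname{conv}f^j(C_j(s))$, so its maximum norm is at most $r_\infty$. Since at most $2k+1$ of the numbers $t_{jl}(s)$ are fractional,

$$\|S_{n/2}-S_n\|_\infty\le\frac1n\big(93000\,r_2+(5k+2)r_\infty\big).$$

We repeat this step until a single selection $\gamma^j$ of each $C_j$ remains, so that $S_1=f\circ\gamma$. The factors $1/n$ add up to less than $1$. The total error is therefore at most $93000\,r_2+(5k+3)r_\infty$, which proves the theorem. □

## 6 Minimax Theorems for Sums of Vector-valued Functions

This section contains our main results. We begin with minimax families of arbitrary dimension. Let $Q_0$ be a closed subset of $Q$ and let $\gamma_0:Q_0\to X$ be continuous. We compare the two classes

$$\mathcal G=\{\gamma\in C(Q,X):\gamma|_{Q_0}=\gamma_0\},\qquad\mathcal G_{\rm co}=\{g\in C(Q,\operatorname{conv}f(X)):g|_{Q_0}=f\circ\gamma_0\}.$$

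The minimax problem for $f$ is to minimize $\operatorname{Max}f(\gamma(Q))$ over $\mathcal G$ with respect to $\preccurlyeq$. Its convex relaxation is to minimize $\operatorname{Max}g(Q)$ over $\mathcal G_{\rm co}$. Since $f\circ\gamma\in\mathcal G_{\rm co}$ for $\gamma\in\mathcal G$, every value of the first problem is a value of the second one. The converse holds up to the error (2).

**Theorem 6.1** (Minimax Theorem) *Let $f$ have the form (1) and let $\dim Q\le k$. Suppose that each $f^j(X_j)$ has diameter at most $r_2$ in the Euclidean norm and at most $r_\infty$ in the maximum norm, where $0<r_\infty\le r_2$. Put $\beta=10^5r_2+5kr_\infty$. Then for every $g\in\mathcal G_{\rm co}$ there is $\gamma\in\mathcal G$ such that*

$$\|f(\gamma(s))-g(s)\|_\infty\le\beta\qquad\text{for every }s\in Q .$$

*In particular,*

$$\operatorname{Max}f(\gamma(Q))\preccurlyeq\operatorname{Max}g(Q)+\beta e. \tag{9}$$

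*Proof* By Dugundji's theorem [9], $\gamma_0$ extends to a continuous map $z_0$ from $Q$ into the convex set $X$. The open set $\{s:\|f(z_0(s))-g(s)\|_\infty<r_2\}$ contains $Q_0$. Together with the open sets

$$\{s\in Q\setminus Q_0:\ \|g(s)-g(s')\|_\infty<r_2\},\qquad s'\in Q\setminus Q_0,$$

it covers $Q$. Take a finite partition of unity subordinate to this cover, and write each of the corresponding vectors $g(s')$ as a convex combination of values of $f$. We obtain continuous weights $\varphi_0,\dots,\varphi_p$ with sum $1$ and constant maps $z_1,\dots,z_p$ into $X$ such that

$$\varphi_0=1\text{ on }Q_0,\qquad\Big\|g-\sum_{\alpha=0}^p\varphi_\alpha f(z_\alpha)\Big\|_\infty\le r_2\text{ on }Q .$$

These weights and the components of the maps $z_\alpha$ form a mixed family, with $C_j(s)=\{\gamma_0^j(s)\}$ for $s\in Q_0$. Theorem 5.2 gives the required map $\gamma$. □

*Remark 6.2* Let $Y\subset\mathbb R^m$ be convex, for instance $Y=y-\mathbb R^m_+$, and let $k\ge1$. Under the assumptions of Theorem 6.1, every continuous map $\gamma_0$ from the sphere $S^{k-1}$ into $f^{-1}(Y)$ is null-homotopic in $f^{-1}(Y+[-\beta,\beta]^m)$. It is enough to extend $f\circ\gamma_0$ to the ball with values in $Y\cap\operatorname{conv}f(X)$.

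We now turn to problem (MinMax). Let $X_j=\mathbb R^{n_j}$ and $X=\mathbb R^n$, and put

$$\ell^j(t)=(1-t)f^j(x_-^j)+tf^j(x_+^j),\qquad\ell=\sum_j\ell^j,\qquad\psi(y)=\min_{0\le t\le1}\ \max_{1\le i\le m}\big(y_i-\ell_i(t)\big).$$

The function $\psi$ is continuous and nondecreasing. It measures the height of $y$ above the segment $[f(x_-),f(x_+)]$. The *height of the pass* is

$$H=\inf_{K\in\Gamma}\ \max_{x\in K}\psi(f(x)).$$

Let $p_j:[0,1]\to X_j$ be a path from $x_-^j$ to $x_+^j$. An *excursion* of $p_j$ is a connected component of the open set $\{t\in(0,1):f^j(p_j(t))\not\le\ell^j(t)\}$. If $f^j$ has convex components and $p_j$ is affine, there are no excursions. We use the following condition, where $r>0$:

$$\operatorname{diam}f^j(p_j(T))\le r\quad\text{for every }j\text{ and every excursion }T\text{ of }p_j, \tag{E}$$

the diameter being Euclidean. The ranges of the summands need not be bounded.

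**Theorem 6.3** (Mountain Pass Theorem) *Let $f$ have the form (1), and suppose that there are paths $p_j$ satisfying (E). Then there is a path $\gamma$ from $x_-$ to $x_+$ such that*

$$f(\gamma(t))\le(1-t)f(x_-)+tf(x_+)+10^5r\,e\qquad\text{for }0\le t\le1. \tag{10}$$

*In particular $H\le10^5r$.*

*Suppose in addition that $f$ is of class $C^1$ and that $\{x:f(x)\le y\}$ is bounded for every $y\in\mathbb R^m$. Then (MinMax) has a solution $\hat K$ such that*

$$\Phi(\hat K)\preccurlyeq[f(x_-),f(x_+)]+He,$$

*and every element of $\Phi(\hat K)$ other than $f(x_-)$ and $f(x_+)$ is the value of $f$ at a critical point in $\hat K$. If $H>0$, one of these critical points $c$ satisfies $\psi(f(c))=H$.*

*Proof* Fix $j$. At the endpoints of an excursion we have $f^j\circ p_j\le\ell^j$. By uniform continuity, only finitely many excursions contain a point where $f^j\circ p_j\not\le\ell^j+(r/N)e$. Removing them from $[0,1]$ leaves finitely many disjoint closed intervals $T_{j\alpha}$, possibly reduced to points.

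Let $z_{j\alpha}$ be the nearest point projection of $[0,1]$ onto $T_{j\alpha}$. Let $\varphi_{j\alpha}$ be the continuous function that equals $1$ on $T_{j\alpha}$, vanishes on the other closed intervals, and is affine on each removed excursion. We obtain a mixed family on $Q=[0,1]$ for the summands $f^j\circ p_j:[0,1]\to\mathbb R^m$. Each carrier $C_j(t)$ is either $\{t\}$ or the closure of an excursion, and $C_j(0)=\{0\}$, $C_j(1)=\{1\}$. Since $\ell^j$ is affine, the mean value is at most $\ell+re$.

Apply Theorem 5.2 with $k=1$ and $r_2=r_\infty=r$, and compose the resulting selections with the paths $p_j$. This gives a path satisfying (10).

The remaining assertions follow from compactness and from a localized form of the argument in [6, Theorem 4.3]. The set $\{\psi\circ f\le H+1\}$ is compact, so the elements of $\Gamma$ contained in it form a compact space for the Hausdorff distance. Hence the sets $K\in\Gamma$ with $\max_K\psi\circ f=H$ form a nonempty compact family $\Gamma_H$. Put

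$$\mu_K(y)=\max_{x\in K}\ \min_i\big(f_i(x)-y_i\big),$$

so that $y\in f(K)-\mathbb R^m_+$ if and only if $\mu_K(y)\ge0$. Let $(y^l)$ be a dense sequence in $\mathbb R^m$, and let $\hat K$ minimize on $\Gamma_H$ the continuous function $\sum_l2^{-l}\arctan\mu_K(y^l)$.

If $K\in\Gamma$ and $\Phi(K)\preccurlyeq\Phi(\hat K)$, then $K\in\Gamma_H$ and $\mu_K\le\mu_{\hat K}$. Minimality and continuity give $\mu_K=\mu_{\hat K}$, and hence $\Phi(\hat K)\preccurlyeq\Phi(K)$. Thus $\hat K$ is a solution. The bound on $\Phi(\hat K)$ holds because $\hat K\in\Gamma_H$.

Let $y\in\Phi(\hat K)\setminus\{f(x_-),f(x_+)\}$, and suppose that the compact set $E=\hat K\cap f^{-1}(y)$ contains no critical point. Choose a continuous function $\chi:\mathbb R^n\to[0,1]$, equal to $1$ on $E$, whose support is compact and contains neither $x_\pm$ nor any critical point. For suitable small $\tau,\delta>0$, the map $\eta(x)=x+\tau\chi(x)v(x)$ satisfies

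$$f(\eta(x))\le f(x)-\delta\chi(x)e .$$

Then $\eta(\hat K)\in\Gamma$ and $\Phi(\eta(\hat K))\preccurlyeq\Phi(\hat K)$. Since $\hat K$ is a solution, there is $x\in\hat K$ with $y\le f(\eta(x))\le f(x)-\delta\chi(x)e$. The maximality of $y$ gives $f(x)=y$. Hence $\chi(x)=1$, a contradiction.

Finally, $\psi$ attains its maximum $H$ on $f(\hat K)$ at a point of $\Phi(\hat K)$, because $\psi$ is nondecreasing. If $H>0$, this point differs from $f(x_\pm)$, since $\psi(f(x_\pm))\le0$. □

Under the additional assumptions of the theorem, the inequality $H>0$ follows from the geometrical condition (G) of [6], which places every $\Phi(K)$ strictly above both $f(x_-)$ and $f(x_+)$. It also holds if $f(x_+)\le f(x_-)$ and $x_-$ is a strict local Pareto minimizer, that is, an isolated point of $\{f\le f(x_-)\}$.

The next example adapts the classical Hadamard lower bound for discrepancy (see [25]). It shows that the estimate of $H$ has the right order, and that weighted sums do not detect it.

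*Example 6.4* Let $n\ge8$ be a power of $2$, and take an $n\times n$ Hadamard matrix with first row $e$. Let $A$ have as rows the other $n-1$ rows and their opposites, so that $m=2n-2$ and $Ae=0$. Consider

$$f(x)=Ax+\Big(\sum_{j=1}^n\big(1-(x^j)^2\big)^2\Big)e,\qquad x_\pm=\pm e .$$

This polynomial has the form (1), its sublevel sets are bounded, and $f(x_\pm)=0$. On $[-1,1]$, each component of each summand varies by at most $3$. Hence (E) holds with $r=3\sqrt{2n}$.

Every $K\in\Gamma$ contains a point $x$ with $\sum_jx^j=0$. At such a point, the orthogonality of the rows gives $\max_i(Ax)_i\ge\|x\|$. Thus

$$\max_if_i(x)\ge\|x\|+\frac{(n-\|x\|^2)^2}n\ge\sqrt{n/2},$$

as one sees by treating separately the cases $\|x\|^2\ge n/2$ and $\|x\|^2<n/2$. Therefore $H\ge\sqrt{n/2}=r/6$.

On the other hand, let $w\in\mathbb R^m_+$ with $\sum_iw_i=1$. Move the coordinates from $-1$ to $1$ one at a time, beginning with those whose coefficient in $\langle w,Ax\rangle$ is negative. Along this path $\langle w,Ax\rangle\le0$, and so $\langle w,f(x)\rangle\le1$.

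We conclude by showing that both terms in (2) are necessary.

**Proposition 6.5** *Let $k\ge1$ and $0<r_\infty\le r_2$. Suppose that conclusion (9) of Theorem 6.1 holds with a number $\beta'$ in place of $\beta$, for all $N$, $m$ and all data satisfying the assumptions of that theorem. Then $\beta'\ge(r_2+kr_\infty)/15$.*

*Proof* Let $n\ge k+2$ be odd. On $X=[0,1]^{k\times n}$ define $y:X\to\mathbb R^k$, $\pi:X\to\mathbb R$ and $f$ by

$$y_i(x)=\sum_{j=1}^nx^{ij},\qquad\pi(x)=\sum_{i,j}\min\{x^{ij},1-x^{ij}\},\qquad f=(y,-y,\pi).$$

The ranges of the $kn$ summands have diameter at most $3/2$ in the Euclidean norm. Moreover, $\pi(x)\ge\sum_i\operatorname{dist}(y_i(x),\mathbb Z)$.

Let $Q=[0,n]^k$ and $Q_0=\partial Q$. Define $z:Q\to X$ by $z^{ij}(s)=s_i/n$, and put $\gamma_0=z|_{Q_0}$. Since $(s,-s,0)$ is a convex combination of values of $f$ at vertices of $X$, the map

$$g(s)=\big(s,\,-s,\,(1-\operatorname{dist}(s,Q_0))_+\,\pi(z(s))\big)$$

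belongs to $\mathcal G_{\rm co}$.

Let $\gamma\in\mathcal G$. The map $y\circ\gamma:Q\to Q$ is the identity on $Q_0$, so by Brouwer's theorem it takes the value $\bar s=(n/2)e$. At the corresponding point, $\pi\ge k/2$. Suppose that the value of $f$ at this point is at most $g(s)+te$, with $s\in Q$ and $t<k/2$. The first $2k$ components give $\|s-\bar s\|_\infty\le t$, so $\operatorname{dist}(s,Q_0)\ge1$. The last component then gives $k/2\le t$, a contradiction. Multiplying $f$ by $2r_\infty/3$, we obtain

$$\beta'\ge kr_\infty/3 .$$

If $r_2<4r_\infty$, this also gives $\beta'\ge r_2/12$. Otherwise, let $n\ge8$ be the largest power of $2$ with $r_\infty\sqrt{2n}\le r_2$. Restrict the function of Example 6.4 to $[-1,1]^n$ and multiply it by $r_\infty/3$. Taking $Q=[0,1]$, the endpoints $x_\pm$ and $g=0$, we get

$$\beta'\ge\frac{r_\infty}3\sqrt{\frac n2}\ge\frac{r_2}{12}.$$

In both cases $r_2+kr_\infty\le15\beta'$. □

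## References

1. Ambrus, G., Bozzai, R.: Colorful vector balancing. arXiv:2302.10865 (2023)
2. Andreotti, A., Frankel, T.: The Lefschetz theorem on hyperplane sections. Ann. Math. **69**, 713–717 (1959)
3. Aubin, J.P., Ekeland, I.: Estimates of the duality gap in nonconvex optimization. Math. Oper. Res. **1**, 225–245 (1976)
4. Banaszczyk, W.: On series of signed vectors and their rearrangements. Random Struct. Algorithms **40**, 301–316 (2012)
5. Bansal, N., Jiang, H.: Decoupling via affine spectral-independence: Beck–Fiala and Komlós bounds beyond Banaszczyk. In: Proceedings of the 58th Annual ACM Symposium on Theory of Computing, pp. 432–442. ACM (2026)
6. Bednarczuk, E.M., Miglierina, E., Molho, E.: A mountain pass-type theorem for vector-valued functions. Set-Valued Var. Anal. **19**, 569–587 (2011)
7. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
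8. Degiovanni, M., Lucchetti, R., Ribarska, N.: Critical point theory for vector valued functions. J. Convex Anal. **9**, 415–428 (2002)
9. Dugundji, J.: An extension of Tietze's theorem. Pac. J. Math. **1**, 353–367 (1951)
10. Engelking, R.: Dimension Theory. North-Holland, Amsterdam (1978)
11. Fryszkowski, A.: Continuous selections for a class of non-convex multivalued maps. Stud. Math. **76**, 163–174 (1983)
12. Guillen, N., Kobzar, V.A.: The Komlós conjecture for complex discrepancy. arXiv:2609.15071 (2026)
13. Guo, S., Fang, E.X., Lu, J.: Vector balancing via directional total variation. arXiv:2609.11189 (2026)
14. Guo, S., Fang, E.X., Lu, J.: Vector balancing in polynomial time. arXiv:2609.23540 (2026)
15. Karingula, S.R., Lovett, S.: An elementary proof of the Komlós conjecture. arXiv:2609.20979 (2026)
16. Kerdreux, T., Colin, I., d'Aspremont, A.: An approximate Shapley–Folkman theorem. arXiv:1712.08559 (2017)
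17. Kuroiwa, D.: On set-valued optimization. Nonlinear Anal. **47**, 1395–1400 (2001)
18. Lazer, A.C., Solimini, S.: Nontrivial solutions of operator equations and Morse indices of critical points of min-max type. Nonlinear Anal. **12**, 761–775 (1988)
19. Lovász, L., Spencer, J., Vesztergombi, K.: Discrepancy of set-systems and matrices. Eur. J. Comb. **7**, 151–160 (1986)
20. Lucchetti, R.E., Revalski, J.P., Théra, M.: Critical points for vector-valued functions. Control Cybern. **31**, 545–555 (2002)
21. Miglierina, E.: Slow solutions of a differential inclusion and vector optimization. Set-Valued Anal. **12**, 345–356 (2004)
22. OpenAI: The Euclidean Steinitz–Bergström theorem. Preprint, github.com/openai/math (2026)
23. Ostrand, P.A.: Dimension of metric spaces and Hilbert's problem 13. Bull. Am. Math. Soc. **71**, 619–622 (1965)
24. Smale, S.: Global analysis and economics. I. Pareto optimum and a generalization of Morse theory. In: Dynamical Systems (Salvador, 1971), pp. 531–544. Academic, New York (1973)
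25. Spencer, J.: Six standard deviations suffice. Trans. Am. Math. Soc. **289**, 679–706 (1985)
26. Starr, R.M.: Quasi-equilibria in markets with non-convex preferences. Econometrica **37**, 25–38 (1969)
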